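# An ETH-Tight Double-Exponential Lower Bound for the Nested Template Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $K$-template Traveling Salesman Problem of Van der Veen, Woeginger and Zhang is solvable in $O(n\log n)$ time. We determine how far this result extends when the templates form a hierarchy of depth $h$, and the set-up time of a job also depends on the level at which the template is changed. The extended problem is solvable in $2^{2^{O(h)}}n\log n$ time, and also in $n^{O(h)}$ time. Under the Exponential Time Hypothesis (ETH) it is not solvable in $2^{2^{o(h)}}n^{o(h)}$ time, and for unbounded $h$ it is strongly NP-hard. Both hardness results hold if every template has at most three jobs. They also hold if set-up times do not decrease with the level. The problem is polynomially solvable at unbounded depth if these two restrictions are imposed together, or if every template has at most two jobs.

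**Keywords**: Single Machine Scheduling, Traveling Salesman Problem, Exponential Time Hypothesis.

# 1 Introduction

A single machine has to process $n$ jobs, each of which needs one particular *template*. Similar templates form a *family*, similar families form a larger family, and so on, for at most $h$ levels. The change-over time from job $i$ to job $j$ obeys two rules.

(R1) If $i$ and $j$ need the same template, the machine waits for the *removal time* $a_i$ of job $i$.

(R2) Otherwise the machine is set up for job $j$. This takes the *set-up time* $b_j(v)$, where $v$ is the smallest family containing both templates.

We call the asymmetric Traveling Salesman Problem (TSP) with these distances the *nested template TSP*. Makespan minimization reduces to it by adding a dummy job with its own template. For $h=1$ there is only one family, and we obtain the *$K$-template TSP*, which Van der Veen, Woeginger & Zhang [13] solved in $O(n\log n)$ time. Larger values of $h$ distinguish minor set-ups from major ones.

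The solution in [13] shows that the cost of a template is convex in the number of visits to it, and then chooses these numbers greedily. One might hope to repeat this argument level by level. Our main objective is to show that no such extension is efficient in $h$. The bound $O(n\log n)$ does hold at every fixed depth, with a constant factor $2^{2^{O(h)}}$. Under ETH, however, the double exponential cannot be avoided, even if $n\log n$ is relaxed to $n^{o(h)}$.

We also identify the templates that cause the difficulty. Call a template *irregular* if one of its removal times occurs only once in it and is neither its largest nor its smallest. Without irregular templates the problem is polynomially solvable at unbounded depth. Copies of any one irregular template, together with one-job templates, already give the full lower bound.

The problem is related to three lines of earlier work:

- solvable cases of the TSP,
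- integer programs with nested constraints,
- discrete convexity.

Solvable cases are surveyed by Gilmore *et al.* [3] and Burkard *et al.* [1]. Besides [13], the nested template TSP contains the upper triangular case of Lawler [9]. To see this, give each job its own template and take the families $F_i=\{i,\ldots,n\}$ for $i<n$. The distance from $i$ to $j$ is then an arbitrary number $b_j(F_i)$ if $i<j$. It is $b_j(F_j)$, which may be set to zero, if $i>j$. We know of no earlier study of this common generalization.

Knop *et al.* [8] proved a double-exponential lower bound for integer programs in terms of their dual treedepth, and Hunkenschröder *et al.* [4] refined it. We borrow their idea of folding a chain of doubling equations into a shallow tree. Their theorems do not apply directly, since their variables take values exponential in the input size, whereas all our quantities count jobs. We therefore spread the information over several unary numbers, in the spirit of Jansen *et al.* [7]. The main new step is to make a tour obey doubling equations. Our $O(n\log n)$ algorithm uses a norm bound from [8]. Like the algorithms of Eisenbrand *et al.* [2], it maintains dynamic programming tables in a balanced tree.

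For templates that are not irregular, we complement the convexity lemma of [13] by showing M$^\natural$-convexity in the sense of Murota [10]. In auction theory, the failure of this property is known to signal complementary goods, see [11]. Our reduction exploits such a complementarity between two jobs.

Section 2 fixes the notation, and Section 3 replaces tours by labelings of the jobs. Section 4 contains the reductions and Section 5 the algorithms. Section 6 proves the main theorem and gives two solvable cases that delimit it. Section 7 concludes.

# 2 The Nested Template TSP

An instance is based on a rooted tree $T$ whose root $\rho$ has at least two children. The leaves are the *templates* and the other nodes are the *families*. The *depth* $h$ is the largest number of edges on a root-leaf path. A node is *above* another if it is a proper ancestor of it.

The jobs $1,\ldots,n$ are partitioned into non-empty sets $N_k$, one for each template $k$. For a family $v$, let $N_v$ be the set of jobs in templates below $v$. We are given non-negative rational numbers $a_j$ for all jobs, and $b_j(v)$ for all families $v$ and all $j\in N_v$. For $i\ne j$, let $v(i,j)$ be the lowest node $v$ with $i,j\in N_v$. The distances are

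$$d[i,j]=\begin{cases}a_i&\text{if } v(i,j)\text{ is a template,}\\ b_j(v(i,j))&\text{if } v(i,j)\text{ is a family.}\end{cases}$$

An instance is *monotone* if $b_j(v)\le b_j(u)$ whenever $j\in N_v$ and $u$ is above $v$.

When we discuss a single template, we number its jobs $1,\ldots,m$ so that $a_1\ge\cdots\ge a_m$, and we call this vector its *profile*. Thus the profile is irregular if $a_{t-1}>a_t>a_{t+1}$ for some $t$. Otherwise it is *regular*. We write $[y]=\{1,\ldots,y\}$. Running times of our algorithms count arithmetic operations.

**Example.** Let $n=6$, with templates $N_A=\{1,2,3\}$, $N_B=\{4\}$ and $N_C=\{5,6\}$. The family $f$ has children $A$ and $B$, and the root has children $f$ and $C$. Let

$$a=[4\;\;2\;\;0\;\;0\;\;3\;\;3],\qquad b(f)=[1\;\;2\;\;3\;\;0],\qquad b(\rho)=[2\;\;5\;\;4\;\;3\;\;0\;\;0].$$

This instance is monotone and has depth two. Only $A$ is irregular. The distance matrix is

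$$\begin{bmatrix}-&4&4&0&0&0\\2&-&2&0&0&0\\0&0&-&0&0&0\\1&2&3&-&0&0\\2&5&4&3&-&3\\2&5&4&3&3&-\end{bmatrix}.\qquad\square$$

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [5]. There is a $\delta>0$ such that 3-SAT cannot be decided in $O(2^{\delta\nu})$ time, where $\nu$ is the number of variables plus the number of clauses.

# 3 The Combinatorial Structure of Tour-Labelings

A *labeling* $\lambda$ assigns to each job $j$ a node $\lambda(j)$ with $j\in N_{\lambda(j)}$. The label is meant to be $v(i,j)$, where $i$ is the predecessor of $j$. For a node $v\ne\rho$, define

$$\begin{aligned}X_v&:=\{j\in N_v:\lambda(j)\text{ is above }v\},\qquad y_v:=|X_v|,\\ x_v&:=|\{j\in N_v:\lambda(j)\text{ is the parent of }v\}|.\end{aligned}$$

**Definition 3.1** *A labeling is a* tour-labeling *if every node $v\neq\rho$ satisfies*

**(L1)** $y_v\ge1$;

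**(L2)** $x_v\le\sum_w y_w$, *where $w$ ranges over the siblings of $v$.* □

For $h=1$ these are Conditions (T3) and (T2) of [13].

For a template $k$ and a non-empty set $X\subseteq N_k$, let $g_k(X)$ be the minimum total length of a partition of $N_k$ into directed paths whose set of first jobs is $X$. The *cost* of a tour-labeling is

$$c(\lambda):=\sum_k g_k(X_k)+\sum_{j:\ \lambda(j)\text{ is a family}}b_j(\lambda(j)).$$

For a template with $m$ jobs, put $G(y):=a_{y+1}+\cdots+a_m$. Let $\pi(X):=a_y-a_{y+1}$ if $X=[y]$ with $1\le y<m$, and let $\pi(X):=0$ for all other sets. The next lemma recasts Condition (T4) of [13].

**Lemma 3.2** *We have $g_k(X)=G(|X|)+\pi(X)$.*

Proof. Let $y=|X|$. If $Y$ is the set of last jobs of the paths, then $|Y|=y$ and the total length is $\sum_{i\notin Y}a_i$. The case $y=m$ is trivial, so let $y<m$. Then some path has at least two jobs, and hence $Y\ne X$.

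Conversely, every $Y\neq X$ of size $y$ can occur. Make the jobs of $X\cap Y$ one-job paths, match $X\setminus Y$ with $Y\setminus X$, and insert all other jobs between one matched pair. A best choice is therefore $Y=[y]$ if $X\ne[y]$, and $Y=[y-1]\cup\{y+1\}$ if $X=[y]$. □

**Lemma 3.3** *For every tour there is a tour-labeling whose cost is at most the length of the tour.*

Proof. Put $\lambda(j)=v(i,j)$, where $i$ precedes $j$. For $v\ne\rho$ the set $N_v$ is a non-empty proper subset of the jobs. The tour enters it and leaves it exactly $y_v$ times, which gives (L1). Each of the $x_v$ arcs from a sibling $w$ into $N_v$ leaves $N_w$, which gives (L2). The arcs inside a template $k$ form paths with first jobs $X_k$, and every other arc $(i,j)$ has length $b_j(\lambda(j))$. □

**Lemma 3.4** *For every tour-labeling $\lambda$ there is a tour of length $c(\lambda)$. Once the removal times are sorted, it can be found in $O(nh)$ time.*

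Proof. Working upwards, we partition each $N_v$ with $v\ne\rho$ into paths with first jobs $X_v$. For a template we use Lemma 3.2.

At a family $v$, color each path obtained so far by the child it comes from. Call a path *bound* if its first job has label $v$. There are $y_w$ paths of color $w$, of which $x_w$ are bound. We first give the bound paths distinct predecessors, each of a color different from that of its successor.

Pair off bound paths of different colors as long as possible, and let partners precede each other. The leftover bound paths all have the same color $w$. By (L2), there are at least as many paths of other colors that do not yet precede a path of color $w$. Give each leftover path $Q$ its own such path $P$ as predecessor. If $P$ already preceded some $Q'$, let $Q$ precede $Q'$ instead.

The links now form chains and cycles, and every cycle contains at least two colors. If $v\ne\rho$, there are $y_v\ge1$ chains. Fix one of them. Open each cycle in turn in front of a path whose color differs from that of the current end of this chain, and append it.

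If $v=\rho$, there are only cycles. Let $P\to Q$ be a link in one cycle, and let $Z$ be another cycle. Choose a path $P'$ in $Z$ with the color of $P$ if there is one. Otherwise choose any $P'$ in $Z$ whose color differs from that of $Q$. Let $Q'$ be the successor of $P'$. In both cases the links $P\to Q'$ and $P'\to Q$ join different colors, and they merge the two cycles. Repeating this gives a tour.

Every link made at $v$ enters a job $j$ with label $v$ from a different child of $v$. It therefore has length $b_j(v)$, and the tour has length $c(\lambda)$. The work at $v$ is $O(|N_v|)$. □

**Example** (continued). The tour $(5,1,6,4,3,2)$ has length 8. It gives job 2 the label $A$, job 3 the label $f$, and all other jobs the label $\rho$. Thus $X_A=\{1,3\}$, $g_A(X_A)=0$ and $y_f=2$. □

# 4 From Satisfiability to Irregular Templates

We pass through an auxiliary *splitting problem*. Its input is a rooted tree $R$ of *resources* with at most $H$ nodes on any root-leaf path, an integer *demand* $\Delta_u\ge0$ for each resource $u$, and an explicit list of $M$ *items*.

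An item is a triple $(p;q,r)$ of elements of $R\cup\{\infty\}$, not necessarily distinct. The resources in an item must lie on a common root-leaf path, and every resource must occur in some item. An item is either *kept* and delivers one unit to $p$, or is *split* and delivers one unit to $q$ and one to $r$. Units delivered to $\infty$ are discarded. The question is whether every resource $u$ can receive exactly $\Delta_u$ units.

**Lemma 4.1** *Given a 3-SAT formula of size $\nu$ and an integer $1\le\kappa\le\nu$, one can construct an equivalent instance of the splitting problem with $H\le\kappa+\log_2\nu+3$ and $M=O(\nu^2\,8^{\nu/\kappa})$, in time polynomial in this bound on $M$.*

Proof. Introduce a 0-1 unknown for each literal and two more for each clause. For each variable, require its two literals to sum to 1. For each clause, require its literals and its two extra unknowns to sum to 3. These $\nu$ equations in $2\nu$ unknowns are solvable if and only if the formula is satisfiable.

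Divide the equations into $\kappa$ non-empty groups of size at most $L:=\lceil\nu/\kappa\rceil$. In each group, number the equations $i=0,1,\ldots$ and add them with multipliers $8^i$. No original left-hand side exceeds 5, so there are no carries, and the $\kappa$ combined equations are equivalent to the original ones. For the $e$-th combined equation, create a resource $\Sigma_e$ whose demand is its right-hand side.

For each unknown $\xi$, form a sequence of *steps* as follows. For $i=0,\ldots,L-1$, append one step "tap $e$" for every group $e$ whose equation $i$ contains $\xi$, and then append three steps "double". The number of steps is $s\le\nu+3L\le4\nu$. Let $m_l$ be 2 raised to the number of doublings before step $l$.

Create private resources $c_1,\ldots,c_s$ for $\xi$, with demands $m_1,\ldots,m_s$, and put $c_{s+1}:=\infty$. The items for $\xi$ are

- one start item $(\infty;c_1,\infty)$;
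- $m_l$ copies of $(c_l;c_{l+1},\Sigma_e)$ if step $l$ is "tap $e$";
- $m_l$ copies of $(c_l;c_{l+1},c_{l+1})$ if step $l$ is "double".

Interpret $\xi=1$ as splitting the start item, and let $z_l$ be the number of split items of step $l$. The kept items of step $l$ deliver $m_l-z_l$ units to $c_l$. So the private demands are met if and only if $z_1=\xi$, $z_{l+1}=z_l$ after each tap, and $z_{l+1}=2z_l$ after each doubling with $l<s$. This says that $z_l=m_l\xi$ for all $l$. A tap for equation $i$ of group $e$ then delivers $8^i\xi$ units to $\Sigma_e$. Hence the demand of $\Sigma_e$ expresses the $e$-th combined equation.

Let $\Sigma_1,\ldots,\Sigma_\kappa$ form a path starting at the root of $R$. For each unknown, hang a balanced binary search tree on $c_1,\ldots,c_s$ below $\Sigma_\kappa$. Of two consecutive keys in a search tree, one is an ancestor of the other. Thus the resources of every item lie on a root-leaf path. The bounds on $H$ and $M$ follow from $s\le4\nu$ and $m_l\le8^L$. □

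Next we show that an irregular template can behave like an item. Fix a profile $a_1\ge\cdots\ge a_m$ and an index $t$ with $a_{t-1}>a_t>a_{t+1}$. Define

$$\varepsilon:=\tfrac12\min\{a_{t-1}-a_t,\ a_t-a_{t+1}\},\qquad e_i:=\max\{-2,\min\{2,i-t\}\},\qquad\beta_i:=a_t+\varepsilon e_i.$$

Note that $\beta_i\ge a_{t+1}\ge0$. Let

$$X^{\rm keep}:=[t-2]\cup\{t\},\qquad X^{\rm split}:=[t-2]\cup\{t-1,t+1\}.$$

**Lemma 4.2** *The function $\varphi(X):=g_k(X)+\sum_{i\in X}\beta_i$ takes the same value $\gamma$ at $X^{\rm keep}$ and at $X^{\rm split}$. At every other non-empty set it is at least $\gamma+\varepsilon$.*

Proof. By Lemma 3.2,

$$\varphi(X)=F(|X|)+\pi(X)+\varepsilon\, e(X),$$

where $F(y):=G(y)+ya_t$ and $e(X):=\sum_{i\in X}e_i$. We have $F(y)-F(y-1)=a_t-a_y$. Hence $F$ is minimal at $t-1$ and $t$, and exceeds its minimum by at least $2\varepsilon$ elsewhere. We bound the excess of $\varphi(X)$ over $\min F+\varepsilon\min e$.

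The function $e$ is minimal exactly at $[t-1]$ and $[t]$, and both sets have $\pi\ge2\varepsilon$. It exceeds its minimum by one exactly at $[t-2]$, $[t+1]$, $X^{\rm keep}$ and $X^{\rm split}$. The first two of these have excess at least $3\varepsilon$ because of their sizes. The last two have sizes $t-1$ and $t$ and have $\pi=0$, so their excess is exactly $\varepsilon$. For all remaining sets, $e$ alone contributes at least $2\varepsilon$. □

**Example** (continued). For template $A$ we get $t=2$, $\varepsilon=1$ and $\beta=[1\;\;2\;\;3]$.

| $X$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|
| $\varphi(X)$ | 5 | **4** | 5 | 5 | **4** | 5 | 6 |

At these prices the template should be entered either at job 2 alone, or at both job 1 and job 3. □

**Lemma 4.3** *Fix an irregular profile. From an instance of the splitting problem one can compute in polynomial time a number $C$ and a distance matrix on $n=O(MH)$ jobs, such that a tour of length at most $C$ exists if and only if the demands can be met. All distances are $O(H)$ and are integer multiples of a constant depending only on the profile. The matrix is computed in each of the following two forms, both of depth at most $2H+2$:*

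*(i) as a monotone instance;*

*(ii) as an instance in which every template has either a single job or the fixed profile.*

Proof. Extend $R$ to a tree $R^+$ by giving each item a new leaf. Attach this leaf to the lowest resource of the item, or to the root if the item has no resource. For $u\in R^+$ let

$$B_u:=(t+1)\cdot(\text{number of item leaves in the subtree of }u)-(\text{total demand in the subtree of }u).$$

Every subtree contains an item leaf. Only items whose leaves lie in the subtree can serve its resources, and each delivers at most $2<t+1$ units. So if some $B_u$ is less than 1, the answer is no and we output a fixed no-instance. Assume from now on that all $B_u\ge1$.

*The tree.* For each $u\in R^+$ there are two families, $u$ and $\hat u$. The parent of $\hat u$ is the parent of $u$ in $R^+$. If $u$ is the root of $R^+$, then $\hat u=\rho$. The children of $\hat u$ are $u$ and a template $S_u$ of $B_u$ *blocking jobs*.

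Each item leaf $u$ receives three templates as children. One is a *gadget* with the fixed profile. The other two have one job each, called the *anchor* and the *filler*. The jobs of these three templates are the *item jobs*. The depth is at most $2H+2$, and $n\le M(m+2)+(t+1)M(H+1)$.

*The distances.* The *destination* of the family $u$ is $u$ itself. The destination of $\hat u$ is the parent of $u$ in $R^+$, or $\infty$ if there is none. For an item $(p;q,r)$ with leaf $u$, we permit the following destinations.

| Job | Permitted destinations |
|---|---|
| gadget job $t$ | $p$ |
| gadget job $t-1$ | $q$ |
| gadget job $t+1$ | $r$ |
| other gadget jobs, anchor | $\infty$ |
| filler | $u$ and $\infty$ |

For $j\in N_v$, let $\ell_j(v)$ be the number of nodes $u\in R^+$ such that $j\in N_u$ and $v$ is above $u$. Put $\beta_j:=0$ for anchors and fillers, whose removal times are irrelevant. For an item job $j$, define

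$$b_j(v):=\beta_j+\varepsilon\ell_j(v)+\begin{cases}0&\text{if the destination of $v$ is permitted for }j,\\ \varepsilon&\text{otherwise.}\end{cases}$$

For a blocking job $j$ of $S_u$, define $a_j:=2\varepsilon$, $b_j(\hat u):=0$, and $b_j(v):=2\varepsilon+\varepsilon\ell_j(v)$ for $v$ above $\hat u$. Finally, let

$$C:=M\gamma+\varepsilon\sum_{u\in R^+}B_u.$$

*The two forms.* For an item job, moving from $u$ to $\hat u$ raises $\ell_j$ by one. Moving from $\hat u$ to its parent changes neither $\ell_j$ nor the destination. So its set-up times do not decrease, and the same is clear for blocking jobs. This gives (i).

For (ii), turn each $S_u$ into a family of one-job templates with $b_j(S_u):=2\varepsilon$. This changes neither the distance matrix nor the bound on the depth. We continue with form (i).

*The cost of a tour-labeling.* Let $\lambda$ be a tour-labeling. The destination of a job is that of its label, provided that the label is a family. Let $W$ be the number of item jobs with a destination that is not permitted.

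By double counting, the numbers $\ell_j(\lambda(j))$ add up to $\sum_{u\in R^+}y_u$. Apart from these terms, each job of $S_u$ whose label is not $\hat u$ contributes $2\varepsilon$, either through its set-up time or through $g_{S_u}$. Therefore

$$c(\lambda)=\sum_{\text{gadgets }k}\varphi(X_k)+\varepsilon W+\varepsilon\sum_{u\in R^+}\bigl(y_u+2(B_u-x_{S_u})\bigr).\tag{1}$$

The only sibling of $S_u$ is $u$, so (L2) gives $x_{S_u}\le\min\{B_u,y_u\}$. Hence

$$y_u+2(B_u-x_{S_u})\ge B_u+|y_u-B_u|.\tag{2}$$

By (1), (2) and Lemma 4.2, we have $c(\lambda)\le C$ if and only if the following hold.

**(C1)** Every gadget has $X_k\in\{X^{\rm keep},X^{\rm split}\}$, and $W=0$.

**(C2)** For each $u\in R^+$, all jobs of $S_u$ have label $\hat u$.

**(C3)** For each $u\in R^+$, we have $y_u=B_u$.

Under (C2), no blocking job is counted in any $y_u$ with $u\in R^+$. The number of item jobs whose destination is a resource $u$ is then $\sum_wy_w-y_u$, where $w$ ranges over the children of $u$ in $R^+$. Since $\sum_wB_w-B_u=\Delta_u$, Condition (C3) can be replaced by the following.

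**(C3′)** Every item leaf $u$ has $y_u=t+1$, and every resource $u$ is the destination of exactly $\Delta_u$ item jobs.

*Equivalence.* Suppose that a tour of length at most $C$ exists. By Lemma 3.3 there is a tour-labeling that satisfies (C1) and (C3′). Keep the items whose gadgets have $X_k=X^{\rm keep}$, and split the others. By the table, the units delivered to a resource correspond to the item jobs with that destination. So all demands are met.

Conversely, take a solution of the splitting problem. Label the blocking jobs as in (C2), and choose $X^{\rm keep}$ or $X^{\rm split}$ in each gadget according to the solution. Gadget jobs outside the chosen set are labeled by their template.

Give the anchors and the jobs in the chosen sets their permitted destinations. For destination $\infty$ use the label $\rho$. For a resource $u$ use the label $\hat w$, where $w$ is the child of $u$ in $R^+$ on the way to the item leaf. Label the filler of a kept item by $\rho$, and the filler of a split item by its item leaf. Then (C1), (C2) and (C3′) hold, and hence so does (C3).

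The anchors ensure (L1) for all families, and (L1) is clear for templates. For the children of $\hat u$, Condition (L2) follows from $y_u=B_u=y_{S_u}$. No job is labeled by a resource, so (L2) holds for the children of resources. An item leaf is the label of at most its filler, whose template has the anchor's template as a sibling. Thus we have a tour-labeling of cost $C$, and Lemma 3.4 yields the tour. □

The lemma also holds for makespan minimization. Add the dummy job, with set-up time zero, as a third child of $\rho$, and put one more job into the blocking template under $\rho$. Both the size of that template and its bound in (L2) grow by one, so the argument is unchanged.

# 5 A Dynamic Program and its Acceleration

We first make the cost additive over the jobs. A *plan* gives each job a *type*, which consists of a label and the decision whether the job is *marked*. Marked jobs play the role of the last jobs in Lemma 3.2. A job in $X_k$ is a *witness* if it is unmarked or is the final job $m$ in the numbering of template $k$. A plan is *feasible* if its labels form a tour-labeling and every template $k$ satisfies the following.

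**(M1)** Exactly $y_k$ jobs of $N_k$ are marked.

**(M2)** $N_k$ contains a witness.

A job costs $b_j(\lambda(j))$ if its label is a family, plus $a_j$ if it is unmarked. If $X_k=[y]$ with $y<m$, then (M2) says that the marked set differs from $X_k$. In all other cases (M2) allows us to mark $[y_k]$. So the cheapest marks cost exactly $g_k(X_k)$, and it suffices to find a cheapest feasible plan.

**Lemma 5.1** *A cheapest feasible plan can be found in $n^{O(h)}$ time.*

Proof. For a template $v$, build a balanced binary tree over its jobs. For a family $v$, build one over the sets $N_w$ of its children. The nodes of this tree are the *pieces of $v$*, and each stands for a set of jobs. Attach the top piece of each child $w$ below the corresponding leaf piece of $v$. The result is a tree of $O(nh)$ pieces, of height $O(h\log n)$.

Consider an assignment of types to the jobs in a piece of $v$. Its *signature* records how many of these jobs have label $u$, for each node $u$ from $v$ to $\rho$. If $v$ is a template, it also records the numbers of marked jobs and of witnesses. If $v$ is a family, it also records the maximum of $x_w+y_w$ over the children $w$ in the piece.

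A signature consists of at most $h+3$ integers between $0$ and $2n$, and it is determined by the signatures of the child pieces. The signature of the top piece of $v$ decides (L1) for $v$. For a template, it also decides (M1) and (M2). For a family, it decides (L2) for all children $w$, because these conditions read

$$\max_w\,(x_w+y_w)\le s_v:=\sum_wy_w,\tag{3}$$

and $s_v$ is the number of jobs in $N_v$ labeled by $v$ or by a node above $v$.

For each piece and each signature, tabulate the least cost of an assignment that satisfies all conditions decided at or below the piece. Each table is computed from at most two child tables by trying all pairs of entries. □

To accelerate this we use the Graver basis bound of Knop *et al.* [8], in the following form. Let $A$ be a matrix with entries in $\{-1,0,1\}$ whose rows are the nodes of a rooted forest, with at most $\theta$ rows on any root-leaf path. Suppose that whenever two rows are non-zero in a common column, one is an ancestor of the other. Then every integer vector $z$ with $Az=0$ is a sum of integer kernel vectors of $\ell_1$-norm at most $3^{2^\theta-1}$, whose non-zero entries have the same signs as the corresponding entries of $z$.

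Condition (L2) does not have this shape, since one job occurs in the inequalities of arbitrarily many siblings. We get around this by tailoring the inequalities to two given plans. Let $\Gamma:=3^{2^{10h+3}}$.

**Lemma 5.2** *Let $\mu$ and $\mu^*$ be feasible plans. The jobs on which they differ can be partitioned into blocks of at most $\Gamma$ jobs, such that switching any single block from $\mu$ to $\mu^*$ gives a feasible plan.*

Proof. Fix a family $v$ and one of the two plans, and give each child $w$ the weight $x_w+y_w$. By (3) each weight is at most $s_v$, and the total weight is at most $2s_v$. Start with singleton classes, and merge the two lightest classes while there are at least four. This leaves at most three classes, each of weight at most $s_v$.

Take the common refinement of the partitions obtained for $\mu$ and $\mu^*$. It has at most nine classes $U$, and both plans satisfy

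$$\sum_{w\in U}x_w\le\sum_{w\notin U}y_w\qquad\text{for every class }U,\tag{4}$$

where $w$ ranges over the children of $v$. Conversely, (4) implies (L2) for these children.

Now take a 0-1 variable for each job and each type. Write down one equation per job, saying that it has exactly one type. Add the conditions (L1), (M1), (M2) and (4), with a private slack variable for each inequality. All coefficients lie in $\{-1,0,1\}$. Both plans solve this system, and each of its non-negative integer solutions is a feasible plan.

Attach to each node $v$ its row (L1), together with its rows (4) or its rows (M1) and (M2). These rows involve only jobs of $N_v$. Arrange the rows of each node in a path, join these paths as in $T$, and place the equation of each job below the rows of its template. This gives the required forest with $\theta\le10h+3$.

Decompose the difference of the two solutions as described before the lemma. Adding any one summand to the solution for $\mu$ gives an integer solution that lies coordinatewise between the two, and hence a feasible plan. A job that changes its type has one entry $-1$ and one entry $+1$ in the difference. Each of these occurs in exactly one summand, and by the equation of the job they occur in the same one. The summands therefore define the blocks. □

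**Lemma 5.3** *A cheapest feasible plan can be found in $2^{2^{O(h)}}n\log n$ time.*

Proof. Obtain a feasible plan $\mu_0$ from an arbitrary tour. We *release* the jobs one at a time. In stage $i$ we compute a cheapest feasible plan $\mu_i$ among those that agree with $\mu_0$ on the jobs $i+1,\ldots,n$.

We claim that $\mu_i$ can be chosen to differ from $\mu_{i-1}$ on at most $\Gamma$ jobs. Apply Lemma 5.2 to $\mu_{i-1}$ and any optimum of stage $i$. Switching a block that avoids job $i$ was already allowed in stage $i-1$, so it does not lower the cost. The cost changes of the blocks add up. Hence switching only the block of job $i$, if there is one, is optimal for stage $i$.

We keep the tables of Lemma 5.1, restricted to assignments that differ from the current plan on at most $\Gamma$ jobs, all of them released. Entries are indexed by the signature and the number of changed jobs. Changing one job alters each coordinate of a signature by at most two. So a table has at most $(4\Gamma+1)^{h+4}$ entries and can be computed from its child tables in $\Gamma^{O(h)}$ time. It depends only on the current types of the jobs in its piece and on which of them are released.

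In stage $i$ we release job $i$ and recompute the $O(h\log n)$ tables of the pieces containing it. By the claim, the best entry in the top table gives $\mu_i$. We trace this entry back, descending only into pieces with at least one change, and then recompute the tables of those pieces. This touches $O(\Gamma h\log n)$ tables. The total time, including the initialization, is $\Gamma^{O(h)}n\log n$. □

# 6 Proof of the Main Result and Two Solvable Cases

The reductions and the algorithms together give our main theorem.

**Theorem 6.1** *(a) The nested template TSP with $n$ jobs and depth $h$ is solvable in $2^{2^{O(h)}}n\log n$ time, and also in $n^{O(h)}$ time.*

*(b) Consider either of the following classes of instances, with $h$ part of the input:*

- *the monotone instances;*
- *for any fixed irregular profile, such as $(4,2,0)$, the instances in which every template has either this profile or a single job.*

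*On this class the problem is strongly NP-hard. If ETH holds, there is an $\eta>0$ such that for no constant $c$ the problem is solvable on this class in $O\bigl(2^{2^{\eta h}}n^{\eta h+c}\bigr)$ time.*

Proof. Part (a) follows from Lemmas 3.3, 3.4, 5.1 and 5.3.

For (b), compose Lemmas 4.1 and 4.3. With $\kappa=\nu$ this is a polynomial reduction from 3-SAT. After scaling by a constant, the distances are integers of size $O(\nu)$. This proves strong NP-hardness.

Now take $\kappa=\lceil\log_2\nu\rceil$. For suitable constants $c_1$ and $c_2$ we obtain

$$h\le c_1\log_2\nu\qquad\text{and}\qquad\log_2n\le c_2\nu/\log_2\nu,$$

and the reduction takes $2^{o(\nu)}$ time. An algorithm with the stated running time would therefore decide the formula in time

$$2^{\nu^{\eta c_1}+\eta c_1c_2\nu+o(\nu)}.$$

This contradicts ETH if $\eta c_1<1$ and $\eta c_1c_2<\delta$. □

Thus under ETH both bounds in (a) are optimal up to the constants in $O(h)$. We now show that the hypotheses in (b) are sharp in two respects: irregularity cannot be dropped, and the two restrictions cannot be combined.

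In both proofs we assume that every family has exactly two children. To achieve this, suppress families with one child, and replace every larger family by a binary tree whose new nodes inherit its set-up times. This preserves the distances and monotonicity.

**Theorem 6.2** *If all templates are regular, the nested template TSP is solvable in polynomial time, even when $h$ is part of the input. In particular, this holds if every template has at most two jobs.*

Proof. Extend $g=g_k$ to the empty set by the formula in Lemma 3.2. A finite-valued set function $g$ is M$^\natural$-convex if and only if, for all $X$ and all distinct $i,j,l\notin X$,

$$g(X+i+j)+g(X)\ge g(X+i)+g(X+j),\tag{5}$$

$$g(X+i+j)+g(X+l)\ge\min\{g(X+i+l)+g(X+j),\ g(X+j+l)+g(X+i)\};\tag{6}$$

see [12] and [11, Theorem 3.3]. Let $y=|X|+1$. In (5), the $G$-terms on the left exceed those on the right by $a_y-a_{y+1}$. At most one set on the right is $[y]$, so (5) holds.

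In (6), the $G$-terms of the three sums are equal. The six sets are distinct, and by regularity $\pi([y])$ and $\pi([y+1])$ are not both positive. So at most one of the six sets has a positive $\pi$-term. One of the two sums on the right has none, and (6) holds.

We use the following results, see [10, Chapter 6] and [6]. Complementing the argument preserves M$^\natural$-convexity. Adding a coordinate that keeps the coordinate sum constant turns an M$^\natural$-convex function into an M-convex one. A sum of M-convex functions of disjoint sets of variables is M-convex. Finally, consider a network with integer arc bounds and costs, and an integer-valued M-convex function of the vector of net outflows, with bounded domain and given by an oracle. An integral flow that minimizes the arc cost plus this function can be found in polynomial time.

Scale the data to integers. Our network has vertices $j$ and $j^\circ$ for every job, joined by an arc $j^\circ\to j$. For each node $v\ne\rho$, with parent $u$ and sibling $w$, it has vertices $v^-$ and $v^+$ and the following arcs:

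- $v^-\to v^+$, with lower bound 1;
- $v^+\to u^-$, unless $u=\rho$;
- $v^+\to j$ for every $j\in N_w$, with cost $b_j(u)$.

All capacities are $n$, and all other costs and lower bounds are zero.

The net outflow of each vertex $j$ is $-1$. For each template $k$ we may choose a set $X_k\subseteq N_k$ at cost $g_k(X_k)$. The net outflow is then $|X_k|$ at $k^-$, and 1 at $j^\circ$ for $j\in N_k\setminus X_k$. All other net outflows are zero. By the results above, this defines an M-convex function.

In an integral flow, each vertex $j$ is supplied by exactly one arc. Label $j$ by its template if this arc comes from $j^\circ$, and by the parent of $v$ if it comes from $v^+$. By induction from the leaves, the flow on $v^-\to v^+$ is $y_v$. Of this flow, $x_w$ units go to jobs of the sibling $w$. Hence (L1) and (L2) hold.

Conversely, a tour-labeling defines such a flow, with $y_v-x_w$ units on $v^+\to u^-$. For the two children of the root, (L2) forces $y_v=x_w$, so no flow is left over. The correspondence preserves costs. □

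**Theorem 6.3** *Monotone instances with at most $\sigma$ jobs per template are solvable in $n^{O(\sigma)}$ time, plus the time needed to read the input, even when $h$ is part of the input.*

Proof. We show that some optimal tour-labeling has $y_v\le\sigma$ for all $v\ne\rho$. Take any optimal $\lambda$, and put $X_\rho=X'_\rho=\emptyset$. Working downwards, choose for each child $w$ of $v$ a set $X'_w$ with

$$X'_v\cap N_w\subseteq X'_w\subseteq X_w\qquad\text{and}\qquad|X'_w|=\min\{y_w,\sigma\}.$$

Let $\lambda'(j)$ be the lowest node $v$ with $j\in N_v\setminus X'_v$. The sets belonging to $\lambda'$ are then exactly the $X'_v$. The sets of the templates are unchanged and no label has moved upwards, so by monotonicity the cost has not increased. Condition (L1) is clear.

For (L2), let $w$ and $\tilde w$ be the children of $v$. If $y_{\tilde w}\ge\sigma$, then $x'_w\le\sigma=y'_{\tilde w}$. So assume $y'_{\tilde w}=y_{\tilde w}$. If $X'_v=X_v$, then $x'_w\le x_w\le y'_{\tilde w}$. Otherwise $|X'_v|=\sigma$, and at least $\sigma-y'_{\tilde w}$ of its jobs lie in $N_w$. Then again

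$$x'_w=|X'_w|-|X'_v\cap N_w|\le y'_{\tilde w}.$$

Now use dynamic programming over $T$, with the set $X_v$ of at most $\sigma$ jobs as the state at $v$. A template in state $X_k$ costs $g_k(X_k)$. At a family $v$, try all non-empty sets $X_w$ and $X_{\tilde w}$ and all $X_v\subseteq X_w\cup X_{\tilde w}$. These three sets determine the jobs labeled $v$, their set-up times, and the validity of (L2) for $w$ and $\tilde w$. □

# 7 Conclusions

The $O(n\log n)$ bound for the $K$-template TSP extends to hierarchies of any fixed depth $h$. Under ETH its constant factor must grow like $2^{2^{\Omega(h)}}$, and this growth is attained. At unbounded depth, a fixed set of profiles that includes one-job templates gives a polynomial problem if all its profiles are regular, and a strongly NP-hard problem otherwise.

Our lower bound concerns the depth only, and we make no claim that the factor $\log n$ is necessary. We have also not determined the constant in the top exponent. Finally, for $h=1$ the paper [13] handles change-over times that are sums of a term for each of the two jobs. Our lower bound carries over to the nested version of that model, since it contains ours. We leave open whether the upper bounds carry over as well.
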